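# Saddle Point Analysis of Split Learning on Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Split Learning (SL) trains one model by relaying it from client to client. Its non-convex guarantees show that the gradient becomes small, but do not say which stationary points attract the model. We prove that SL with a constant learning rate, however small, can converge to strict saddle points that repel Federated Learning (FL), and we determine how negative their curvature can be. For $N\ge3$ clients in a fixed order, $K$ local steps, local learning rate $\eta_l$ and $L$-smooth objectives on $\mathbb R^d$, the answer is $\Theta(\min\{L,\,NK\eta_lL^2\log d\})$. Hence no dimension-free learning rate excludes even saddles with curvature of order $-L$. For random orders and attraction in mean square, the answer is $\Theta(\eta_lL^2+NK^3\eta_l^3L^4)$ in every dimension $d\ge2$. We also find the sharp thresholds, in data heterogeneity and in client participation, at which attracting saddles appear.

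## 1 Introduction

FL (McMahan et al., 2017) and SL (Gupta & Raskar, 2018) both learn from data that stay on the clients. FL averages local models trained in parallel, whereas SL passes a single model through the clients in turn. The paper *Convergence Analysis of Split Learning on Non-IID Data*, cited below as [SL], equips SL with a global learning rate and bounds its gradient norm. It observes that the guarantees of the two methods nearly coincide once the local learning rate of SL is divided by the number of clients.

A gradient bound cannot tell a minimum from a saddle. Near a stationary point, FL averages symmetric matrices while SL multiplies them, and the product can rotate an escape direction into a contracting one. This leads to two questions. RQ1: *How negative can the curvature be at a saddle that attracts SL?* RQ2: *In which settings does SL, like FL, have no such saddle?*

**Main contributions.** We call an attracting strict saddle a *trap*, and the magnitude of its most negative Hessian eigenvalue its *depth*.

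- For RQ1, we give matching upper and lower bounds on the depth. For a fixed order it grows like $\log d$, and like $\log\log M$ if perturbations are amplified at most $M$ times (Theorem 1). For random orders it is dimension-free (Theorem 3).
- For RQ2, we give two sharp thresholds. With a fixed order and dissimilarity constant $B$, traps appear when $NK\eta_lLB$ crosses an explicit constant that tends to $2\pi$ (Theorem 2). With $S$ randomly sampled clients per round, they disappear when $K(N-S)$ exceeds $N-1$ (Theorem 3).

## 2 Preliminaries and Algorithm of Split Learning

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, with $N\ge3$.

**SL with the global learning rate.** In round $r$, distinct clients $\pi_1,\dots,\pi_S$ each take $K$ gradient steps of size $\eta_l$. The first starts from $x^r$, and each later client starts where its predecessor stopped. If $y^r$ is the last local model, then $x^{r+1}=x^r+\eta_g(y^r-x^r)$, where $\eta_g>0$. Vanilla SL has $\eta_g=1$. We consider two schedules.

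- *Fixed order:* $S=N$ and $\pi_j=j$ in every round.
- *Random order:* each round draws an independent uniform ordered sample without replacement.

We write $\tau:=SK\eta_lL$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Traps.** Let $x^*$ be stationary for every $f_i$. Put $H_i=\nabla^2f_i(x^*)$, $H=\nabla^2f(x^*)$ and $\gamma=-\lambda_{\min}(H)$. The Jacobian of a round at $x^*$ is
$$J=I+\eta_g(P-I),\qquad P=(I-\eta_lH_{\pi_S})^K\cdots(I-\eta_lH_{\pi_1})^K .$$

**Definition 1.** The point $x^*$ is a *trap of depth $\gamma$* if $\gamma>0$ and the Jacobians of successive rounds satisfy $\mathbb E\|J_r\cdots J_1\|^2\to0$.

For a fixed order, this says that $J$ has spectral radius below one, so $x^*$ attracts a neighborhood. We then call $M=\sup_{r\ge0}\|J^r\|$ the *overshoot*. For quadratic objectives and either schedule, SL converges to a trap almost surely from every initial point.

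## 3 Related Work

**Convergence analysis of SL.** Li & Lyu (2023; 2025) sharpen the rates of [SL]. Fan et al. (2023) treat $K=1$ under strong growth and the Polyak–Łojasiewicz condition. These results do not address saddles.

**Saddle avoidance.** Gradient descent and cyclic block coordinate descent almost surely avoid strict saddles at every step size below $1/L$ (Lee et al., 2019). Vlaski et al. (2020) give second-order guarantees for FL. The closest positive result for sequential training is by Qiu et al. (2026), who prove avoidance for random reshuffling with diminishing step sizes. Beneventano (2023) derives escape from a drift that vanishes at stationary points shared by all clients.

**Attracting saddles.** Unstable equilibria can be stabilized by periodic forcing (Meerkov, 1980) or by noise (Arnold et al., 1983). Ziyin et al. (2022) show that SGD can converge to local maxima, and our term $\eta_lL^2$ comes from the same scalar effect. Definition 1 follows the linear stability analysis of Wu et al. (2018). To our knowledge, the tight depths, their dependence on the dimension and the two thresholds are new, also for $K=1$.

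**Matrix tools.** The logarithm for nearly Hermitian matrices, and the use of a harmonic Toeplitz matrix to attain it, come from Kahan (1973; 1975). Lemma 3 is a quantitative form of the three-factor decomposition of Ballantine (1968). Lemma 2(ii) is a Phragmén–Lindelöf argument. Theorem 2 uses a discrete Wirtinger inequality, and its constant $2\pi$ parallels the period bound of Yorke (1969).

## 4 Saddle Point Analysis of SL

### 4.1 Assumptions

We use the smoothness and dissimilarity assumptions of [SL], with $C^2$ objectives and exact local gradients. Assumption 1 is always in force.

**Assumption 1.** Each $f_i$ is $C^2$ and $\|\nabla^2f_i(x)\|\le L$ for all $x$.

**Assumption 2.** There are $B\ge1$ and $G\ge0$ with $\frac1N\sum_i\|\nabla f_i(x)\|^2\le B^2\|\nabla f(x)\|^2+G^2$ for all $x$.

If $G=0$, every stationary point of $f$ is stationary for all clients.

### 4.2 Results and Discussion

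**Theorem 1 (Depth for a fixed order).**

*(i) Let $\tau\le1$. For every $\eta_g>0$, every trap satisfies*
$$\gamma\le\tau L\Big(1+\min\big\{\lceil\log_2d\rceil,\ 3\ln(2\log_2(2M))\big\}\Big).$$

*(ii) Let $n\ge1$ and $\tau\ln(n+1)\le c$. There are quadratic objectives on $\mathbb R^{2n}$, satisfying Assumption 2 with $G=0$ and $B=C/\tau$, such that for every $\eta_g\le1/\tau$ the origin is a trap with*
$$\gamma\ge c\,\tau L\ln(n+1),\qquad M\le C^n .$$

**Corollary 1.** *Let the order be fixed, $\tau\le c$, $\eta_g\le1/\tau$, $d\ge2$ and $M\ge C$. The supremum of the depths of traps in $\mathbb R^d$ with overshoot at most $M$ is*
$$\Theta\big(L\min\{1,\ \tau\log d,\ \tau\log\log M\}\big).$$

The upper bound extends to limits that are not stationary for the individual clients.

**Corollary 2.** *Let Assumption 2 hold and let each $\nabla^2f_i$ be $\rho$-Lipschitz. Let the order be fixed and $\tau\le\min\{\frac1{4B},\frac1{2\eta_g}\}$. For almost every $x^0$, if SL converges to $x$, then*
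$$\|\nabla f(x)\|\le4\tau G,\qquad \lambda_{\min}(\nabla^2f(x))\ge-\tau L(1+\lceil\log_2d\rceil)-4\tau\rho G/L .$$

**Theorem 2 (Onset for a fixed order).** *Let $\tau\le c$ and $\kappa=\frac12\sqrt{\cot^2(\pi/N)+K^{-2}}$. Consider objectives satisfying Assumption 2 with $G=0$.*

*(i) If $\kappa K\eta_lLB\le1-C\tau$, there is no trap, for any $d$ and any $\eta_g>0$.*

*(ii) If $\kappa K\eta_lLB\ge1+C\tau$, some quadratic objectives on $\mathbb R^2$ have a trap for every $\eta_g\le1/\tau$.*

**Theorem 3 (Random order).** *Let $\tau\le c$ and $\theta=K(N-S)/(N-1)$.*

*(i) If $S=N$, then for any $d$ and any $\eta_g>0$, every trap satisfies*
$$\gamma\le C\big(\eta_lL^2+NK^3\eta_l^3L^4\big).$$
*Quadratics in dimension at most two attain this bound up to an absolute constant whenever $\tau\le\tau_0$, where $\tau_0>0$ depends only on $\eta_g$.*

*(ii) If $\theta\ge1+C\tau$, there is no trap, for any $d$ and any $\eta_g>0$.*

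*(iii) If $\theta<1$, then for any $\eta_g>0$ and all sufficiently small $\eta_l$, some quadratic objectives on $\mathbb R^2$ have a trap.*

**Effect of the dimension.** For a fixed order, excluding all traps deeper than a given $\gamma\le cL$ requires $\eta_l\lesssim\gamma/(NKL^2\log d)$, and this suffices. In dimension $e^{O(1/\tau)}$, traps of depth $cL$ exist. Such traps are fragile: by Theorem 1(i), their overshoot is doubly exponential in $\gamma/(\tau L)$.

**Effect of data heterogeneity.** For $G=0$ and small $\tau$, traps first appear at $\tau B\approx N/\kappa$, which tends to $2\pi$ as $N\to\infty$. The condition $\tau\le1/(2\sqrt{2B^2+1})$ of [SL] is therefore within a constant factor of the onset.

For $G>0$, traps occur inside that condition. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Replace each quadratic $q_i$ of Theorem 1(ii) by
$$\chi(\|x\|^2/a^2)\,q_i(x)+\big(1-\chi(\|x\|^2/a^2)\big)L\|x\|^2/2 .$$
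These objectives are coercive, $CL$-smooth and have the same trap. They satisfy Assumption 2 with $B=1$ and $G=CLa$, for any $a>0$. They also have $\rho G=O(L^2)$, so the logarithm in Corollary 2 is necessary.

**Effect of $K$.** Local steps can remove traps. With $S\le N/2$ randomly sampled clients and $K\ge3$, there are none once $\tau\le c$, whatever the heterogeneity. With $K=1$, traps exist for every $S\ge2$.

**Effect of $\eta_g$.** The upper bounds of Theorems 1–3 hold for every $\eta_g$. One instance in Theorem 1(ii) traps SL throughout the range $\eta_g\le1/(2\tau)$ allowed in [SL], so tuning $\eta_g$ in that range does not help.

### 4.3 Comparison between FL and SL

For FL with uniform client sampling, $P$ is replaced by the average of the sampled matrices $(I-\eta_lH_i)^K$. If $\eta_lL\le1$, Bernoulli's inequality gives $(I-\eta_lH_i)^K\succeq I-K\eta_lH_i$. Thus $\mathbb EJ$ has an eigenvalue at least $1+\eta_gK\eta_l\gamma$, and FL has no trap.

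Table 1: Largest trap depth for $d\ge2$, fixed $\eta_g$ and small $\tau$.

| Method | Largest depth |
|---|---|
| FL | no traps |
| SL, fixed order | $\Theta(L\min\{1,\tau\log d\})$ |
| SL, fixed order, $G=0$, $\tau B\le(1-C\tau)N/\kappa$ | no traps |
| SL, random order, $S=N$ | $\Theta\big(L(\tau/(NK)+\tau^3/N^2)\big)$ |
| SL, random order, $\theta\ge1+C\tau$ | no traps |

## 5 Conclusion

FL and SL have similar first-order guarantees but different attractors. We determined the depth of the saddles that attract SL and the thresholds at which they appear.

The results are worst-case statements, and we report no experiments. For random orders they concern attraction in mean square. Almost sure attraction is weaker and is not excluded by Theorem 3. The boundary case $\theta=1$ also remains open.

## A Proof of Results

### A.1 Basic Technical Lemmas and Notations

Rescale so that $L=1$, and write $\eta=\eta_l$ and $h=K\eta$, so that $\tau=Sh$. The symmetric and skew parts of $X$ are $\operatorname{sym}X$ and $\operatorname{skew}X$. Matrix norms are operator norms, and $O(\cdot)$ hides absolute constants unless stated otherwise.

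With $\varphi_i=2\pi i/N$, put
$$R_i=\begin{pmatrix}\cos\varphi_i&\sin\varphi_i\\ \sin\varphi_i&-\cos\varphi_i\end{pmatrix},\qquad\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Then $\sum_iR_i=0$, $R_i^2=I$ and $[R_i,R_j]=2\sin(\varphi_i-\varphi_j)\Omega$.

**Lemma 1.** *Let $X_1,\dots,X_m$ be symmetric of norm at most one, with mean $H$ and mean square $V$. Let $\tau=m\eta\le1$ and $P=(I-\eta X_m)\cdots(I-\eta X_1)$. Then $\|P-I+\tau H\|\le\tau^2$, and*
$$P-I=-\tau H+\frac{\tau^2}2H^2-\frac{\tau\eta}2V+\frac{\eta^2}2\sum_{s<t}[X_t,X_s]+O(\tau^3).\tag{1}$$

*Proof.* The terms of degree $k$ have total norm at most $\tau^k/k!$. For degree two, use
$$2\sum_{s<t}X_tX_s=\Big(\sum_tX_t\Big)^2-\sum_tX_t^2+\sum_{s<t}[X_t,X_s].\qquad\square$$

**Lemma 2.** *Let $A$ be a symmetric $d\times d$ matrix with largest eigenvalue $a$. Let $b>0$, $\|Y-A\|\le b$ and $J=I+\eta_gY$.*

*(i) If $J$ has spectral radius at most one, then $a\le b(1+\lceil\log_2d\rceil)$.*

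*(ii) If $\sup_{r\ge0}\|J^r\|\le M$, then $a\le b\big(1+3\ln(2\log_2(2M))\big)$.*

*Proof.* (i) The eigenvalues of $Y$ have nonpositive real parts. In a unitary Schur basis, the Hermitian part of $Y$ therefore has a nonpositive diagonal. Above the diagonal it agrees with the skew-Hermitian part, whose norm is at most $b$.

Bisect the index set recursively. This splits the off-diagonal Hermitian part into $\lceil\log_2d\rceil$ levels. Each level is a direct sum of blocks $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$, where $X$ is a submatrix of the skew-Hermitian part. So each level has norm at most $b$, and
$$a-b\le\lambda_{\max}(\operatorname{sym}Y)\le b\lceil\log_2d\rceil .$$

(ii) We may assume $a\ge b$. For $t\ge0$, the matrix $e^{t\eta_gY}=e^{-t}\sum_rt^rJ^r/r!$ has norm at most $M$. Taking the Laplace transform gives $\|(z-Y)^{-1}\|\le M/\operatorname{Re}z$ for $\operatorname{Re}z>0$.

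On the half-strip $\operatorname{Re}z\ge b$, $|\operatorname{Im}z|\le3b$, define
$$F(z)=(z-Y)^{-1}\exp\big(-2\ln(2M)\,e^{-(z-b)/(3b)}\big).$$
Since $\cos1>\frac12$, the scalar factor has modulus at most one throughout, and at most $1/(2M)$ on the left edge. On the horizontal edges, $\|(z-Y)^{-1}\|\le1/(2b)$ because $A$ is symmetric. Also $F\to0$ at infinity. The maximum principle gives $\|F(a)\|\le1/(2b)$.

Testing $a-Y$ on a top eigenvector of $A$ shows that $\|(a-Y)^{-1}\|\ge1/b$. Hence $2\ln(2M)e^{-(a-b)/(3b)}\ge\ln2$, which is the claim. $\square$

**Lemma 3.** *Let $\delta\le c$, $\|\operatorname{sym}Z-I\|\le\delta$ and $\|\operatorname{skew}Z\|\le\delta^2$. Then $Z=A_3A_2A_1$, where each $A_j$ is symmetric and $\|A_j-I\|\le C\delta$.*

*Proof.* Write $Z=X(I+W)X$, where $X=(\operatorname{sym}Z)^{1/2}$ and $W$ is skew with $\|W\|\le2\delta^2$. In a suitable orthonormal basis, $I+W$ consists of blocks $1$ and blocks $\left(\begin{smallmatrix}1&a^2\\-a^2&1\end{smallmatrix}\right)$ with $0\le a\le2\delta$. On the latter blocks set
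$$F_1=\begin{pmatrix}1+a&0\\0&1-a\end{pmatrix},\quad F_2=\begin{pmatrix}1&-a\\-a&1\end{pmatrix},\quad F_3=\begin{pmatrix}1&a^2\\-a^2&1\end{pmatrix}F_1F_2 ,$$
and on the former set $F_j=1$. Both off-diagonal entries of each $2\times2$ block of $F_3$ equal $-a-a^3$, so $F_3$ is symmetric. The required factors are
$$Z=(XF_3X)\,(X^{-1}F_2^{-1}X^{-1})\,(XF_1^{-1}X).\qquad\square$$

**Lemma 4.** *Fix $\eta_g,\lambda>0$. Put $q=\min\{1,\lambda/\eta_g\}$, $Q=\operatorname{diag}(1,q)$ and $\beta=\eta_g/q$. There is $\varepsilon>0$, depending only on $\eta_g$ and $\lambda$, with the following property. Suppose that a random $2\times2$ matrix $Y$ satisfies*
$$\|\mathbb EY+b\operatorname{diag}(\lambda,\beta')\|\le\varepsilon b,\qquad\|\mathbb E[Y^\top QY]-\alpha b\operatorname{diag}(q,1)\|\le\varepsilon b$$
*for some $b>0$, $\beta'\ge\beta$ and $\alpha\in[0,1]$. Then products of independent copies of $J=I+\eta_gY$ tend to zero in mean square.*

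*Proof.* Up to an error of norm $(2+\eta_g)\varepsilon$,
$$\frac{\mathbb E[J^\top QJ]-Q}{\eta_gb}=\operatorname{diag}(-2\lambda+\eta_g\alpha q,\ -2\beta'q+\eta_g\alpha)\preceq-\operatorname{diag}(\lambda,\eta_g).$$
For small $\varepsilon$ this gives $\mathbb E[J^\top QJ]\prec Q$, which implies geometric decay. $\square$

### A.2 Proof of Theorem 1

Part (i) is Lemma 2 with $Y=P-I$, $A=-\tau H$ and $b=\tau^2$, by Lemma 1.

For (ii), we prescribe the round matrix and then construct clients that produce it exactly.

**The round matrix.** Let $U$ be the $n\times n$ matrix with $U_{jk}=1/(k-j)$ for $k>j$ and zeros elsewhere. It is a Toeplitz section with symbol
$$\sum_{k\ge1}\frac{e^{\mathrm ik\varphi}}k=-\ln\big(2\sin\tfrac\varphi2\big)+\mathrm i\,\frac{\pi-\varphi}2,\qquad0<\varphi<2\pi .$$
Hence $\operatorname{sym}U\succeq-(\ln2)I$ and $\|\operatorname{skew}U\|\le\pi/2$. Summing over diagonals gives $\|U\|\le1+\ln n$. Testing on the constant vector gives
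$$\lambda_{\max}(I+\operatorname{sym}U)\ge\sum_{k=1}^n\frac1k\ge\ln(n+1).$$

For a small absolute constant $\varepsilon$, define
$$Z=I+\tau^2T,\qquad T=\begin{pmatrix}\frac{\varepsilon^2}2(I+U)&\varepsilon I\\-\varepsilon I&-I\end{pmatrix}.$$

**The clients.** We have $\|\operatorname{skew}T\|\le2\varepsilon$ and $\|\operatorname{sym}T\|\le2+\ln n$. If the constant $c$ in the theorem is small relative to $\varepsilon$, Lemma 3 applies with $\delta=\sqrt{2\varepsilon}\,\tau$. Fix $\varepsilon$ so small that its factors satisfy $\|A_j-I\|\le\tau/10$.

Divide the clients into three consecutive groups of sizes $m_j\ge N/5$. Give each client of group $j$ the objective $\frac12x^\top H_ix$, where
$$H_i=\big(I-A_j^{1/(m_jK)}\big)/\eta .$$
Then $\|H_i\|\le2\|A_j-I\|/(m_jh)\le1$, and $P=A_3A_2A_1=Z$.

**Depth and dissimilarity.** Let $\psi(s)=s+s^2/2$. The symmetric part of (1) reads
$$\psi(-\tau H)=\tau^2\operatorname{sym}T+\tfrac{\tau\eta}2V+O(\tau^3),\qquad0\preceq\tfrac{\tau\eta}2V\preceq\tfrac{\tau^2}6I .$$
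By Weyl's inequalities, for small $c$ the matrix $\psi(-\tau H)$ has $n$ eigenvalues at least $\varepsilon^2\tau^2/10$ and $n$ eigenvalues at most $-\tau^2/2$. Its largest eigenvalue is at least $\frac14\varepsilon^2\tau^2\ln(n+1)$.

Since $\psi(s)/s\in[\frac12,\frac32]$ for $0<|s|\le1$, it follows that $\gamma\ge c\tau\ln(n+1)$ and $H^2\succeq c\tau^2I$. Together with $V\preceq I$, the last bound gives Assumption 2 with $G=0$ and $B=C/\tau$.

**Attraction and overshoot.** The matrix $T_0=\left(\begin{smallmatrix}\varepsilon^2/2&\varepsilon\\-\varepsilon&-1\end{smallmatrix}\right)$ has negative trace and positive determinant. By Lyapunov's theorem, there are a fixed invertible $X$ and $c_0>0$ with $\operatorname{sym}(X^{-1}T_0X)\preceq-2c_0I$.

Let $\Delta=\operatorname{diag}(\zeta,\zeta^2,\dots,\zeta^n)$ with $0<\zeta\le\frac12$. Then $\|\Delta^{-1}U\Delta\|\le\sum_k\zeta^k/k\le2\zeta$. For a small absolute $\zeta$, the matrix $\Theta=X\otimes\Delta$ therefore satisfies
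$$\operatorname{sym}(\Theta^{-1}T\Theta)\preceq-c_0I,\qquad\|\Theta^{-1}T\Theta\|\le C .$$
Now $J=I+sT$ with $s=\eta_g\tau^2\le\tau$, so $\|\Theta^{-1}J\Theta\|^2\le1-2c_0s+C^2s^2<1$. The origin is a trap, and $M\le\|\Theta\|\|\Theta^{-1}\|\le C^n$. $\square$

### A.3 Proof of Corollaries 1 and 2

*Corollary 1.* The upper bound follows from Theorem 1(i) and $\gamma\le1$. For the lower bound, take the largest $n$ with $2n\le d$, $C^n\le M$ and $\tau\ln(n+1)\le c$. Apply Theorem 1(ii), and give every client curvature $\frac12$ in the unused coordinates. $\square$

*Corollary 2.* The round map is $C^1$. Its Jacobian satisfies $\|J-I\|\le\eta_g(e^\tau-1)<1$ everywhere, so it is nonsingular. For any such map, the initial points that converge to a fixed point with spectral radius above one form a null set (Lee et al., 2019).

So let $x$ be a fixed point with spectral radius at most one. Let $\ell$ be the largest distance from $x$ to a local iterate of its round, and put $g^2=\frac1N\sum_i\|\nabla f_i(x)\|^2$. Summing the step lengths gives $\ell\le\tau(g+\ell)$, so $\ell\le2\tau g$. The gradients used in the round sum to zero, so $\|\nabla f(x)\|\le\ell$. Assumption 2 then gives $g\le2\tau Bg+G\le g/2+G$. Hence $\ell\le4\tau G$.

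By Lemmas 1 and 2(i), the average of the Hessians met during the round is at least $-\tau(1+\lceil\log_2d\rceil)I$. This average is within $\rho\ell$ of $\nabla^2f(x)$. $\square$

### A.4 Proof of Theorem 2

Let $Y=P-I$. For $N\ge3$ we have $\tau/11\le h\kappa\le\tau$.

**(i)** Expanding Assumption 2 at $x^*$ gives $\frac1N\sum_i\|H_iv\|^2\le B^2\|Hv\|^2$ for all $v$. The hypothesis gives $\tau B\le11$.

Run one linearized round from $x$. Let $x_0,\dots,x_{NK-1}$ be the points at which gradients are taken, and let $m=\Phi x$ be their mean. The matrix $\Phi$ satisfies $\|\Phi-I\|\le2\tau$. Put $g=\|Hm\|$ and $\ell=\max_t\|x_t-m\|$. Summing the step lengths gives $\ell\le\tau(Bg+\ell)$, so $\ell\le22g$.

Let $y_i$ be the mean of $x_t-m$ over the steps of client $i$. Then
$$Yx=-\tau(Hm+e),\qquad e=\frac1N\sum_iH_iy_i .$$

To bound $e$, put $u_i=(H_i-H)m$. Compare the round with the closed polygon from $x$ on which client $i$ takes $K$ steps $-\eta u_i$. Corresponding points differ by at most $\tau(g+\ell)$. Hence $y_i=z_i+O(\tau g)$, where the $z_i$ are the centered client means of the polygon. With cyclic indices and $\vartheta=(K-1)/(2K)$, they satisfy
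$$\sum_iz_i=0,\qquad z_{i+1}-z_i=-h\big((1-\vartheta)u_i+\vartheta u_{i+1}\big).$$
At frequency $k\in\{1,\dots,N-1\}$, the Fourier multiplier from $u$ to $z$ has modulus
$$h\,\frac{|1-\vartheta+\vartheta e^{\mathrm i\varphi_k}|}{|e^{\mathrm i\varphi_k}-1|}=\frac h2\sqrt{\cot^2(\pi k/N)+K^{-2}}\le h\kappa .$$
Since $\frac1N\sum_i\|u_i\|^2\le B^2g^2$, Parseval's identity and Cauchy–Schwarz give $\|e\|\le(h\kappa B+O(\tau))g$. This is at most $(1-4\tau)g$ if the constant in the hypothesis is large. Therefore
$$\langle H\Phi x,\Phi Yx\rangle\le-\tau g(g-\|e\|)+2\tau^2g(g+\|e\|)\le0 .$$

So the quadratic form $\langle\Phi x,H\Phi x\rangle$ is nonincreasing along $\dot x=Yx$. If $\gamma>0$, it is negative at some $x$, and the solution from that point cannot tend to zero. Then $Y$ has an eigenvalue with nonnegative real part, and $J$ has spectral radius at least one.

**(ii)** Put $\mu'=h\kappa$ and $\mu=(1-C_1\tau)\mu'$, where $C_1$ is a large absolute constant. Take
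$$H=\operatorname{diag}(-\mu,\mu'),\qquad H_i=H+(1-\mu')R_i .$$
Then $\|H_i\|\le1$. Assumption 2 holds with $G=0$ whenever $B\mu\ge1$, which the hypothesis ensures.

Since $\sum_{j<i}\sin(\varphi_i-\varphi_j)=\frac N2\cot\frac\pi N$, equation (1) gives
$$Y/\tau=-H-\frac h{2K}I+\frac h2\cot\frac\pi N\;\Omega+O(\tau^2).$$
The explicit part has trace at most $-(\mu'-\mu)$ and determinant $(\mu'-\mu)(\mu'+\frac h{2K})$. For large $C_1$ and then small $\tau$, we obtain
$$\operatorname{tr}(Y/\tau)\le-\tau^2,\qquad0<\det(Y/\tau)\le C\tau^3 .$$

Put $s=\eta_g\tau\le1$. If the eigenvalues of $Y/\tau$ are real, they are negative and $O(\tau)$, so those of $J$ lie in $(0,1)$. Otherwise, the eigenvalues of $J$ have squared modulus $\det J\le1-s\tau^2+Cs^2\tau^3<1$. $\square$

### A.5 Proof of Theorem 3

**Upper bounds.** Reversing the order transposes $P$, so $\mathbb EP$ is symmetric. At a trap $(\mathbb EJ)^r\to0$, and hence $\mathbb EP\prec I$.

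Let $v$ be a unit vector with $Hv=-\gamma v$ and $\gamma>0$. Put
$$D_i=H_i-H,\qquad\nu=\frac1N\sum_i\|D_iv\|^2\le1,\qquad\epsilon=\frac\eta{1+\eta\gamma},\qquad\Gamma=\frac{I-\eta H}{1+\eta\gamma}.$$
We claim that
$$\mathbb E\langle v,Pv\rangle\ge(1+\eta\gamma)^{SK}\Big(1+\frac{SK\epsilon^2\nu}2\big[\theta-1-C(\eta+h\theta+Kh\tau)\big]\Big).\tag{2}$$

This implies both upper statements.

- If $S=N$, then $\theta=0$, and a trap must satisfy $(1+\tau\gamma)\big(1-C\tau(\eta+h^2\tau)\big)<1$. This gives $\gamma\le C(\eta+Nh^3)$.
- If $S<N$, then $K=\theta\frac{N-1}{N-S}\le\theta S$, so $Kh\tau\le\theta\tau^2$. The bracket in (2) is nonnegative when $\theta\ge1+C\tau$, which proves (ii).

To prove (2), note that $(1-2\eta)I\preceq\Gamma\preceq I$, $\Gamma v=v$, $\|D_i\|\le2$ and $\sum_iD_i=0$. Say that step $t\in\{1,\dots,SK\}$ belongs to *slot* $\lceil t/K\rceil$, and write $D_{(t)}=D_{\pi_{\lceil t/K\rceil}}$. Expanding the product gives
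$$\mathbb E\langle v,Pv\rangle=(1+\eta\gamma)^{SK}\Big(1+\sum_{k\ge2}(-\epsilon)^kE_k\Big),$$
$$E_k=\sum_{t_1<\dots<t_k}\mathbb E\big\langle v,D_{(t_k)}\Gamma^{t_k-t_{k-1}-1}\cdots\Gamma^{t_2-t_1-1}D_{(t_1)}v\big\rangle .$$

Two facts hold for any assignment of slots to the $k$ factors.

(a) The expectation is at most $2^{k-2}\nu$ in absolute value, by Cauchy–Schwarz on the two outer factors.

(b) Suppose that $m$ distinct slots occur and that one of them occurs once. Given the clients in the other $m-1$ slots, its factor has mean $-1/(N-m+1)$ times the sum of their matrices $D_i$. So the expectation equals $-1/(N-m+1)$ times a sum of $m-1$ expectations with one slot fewer.

*Degree two.* By (b) and the spectral theorem,
$$E_2=\int\sum_{s<t}w_{st}\,\xi^{t-s-1}\,d\mu(\xi),$$
where $\mu$ is a positive measure of mass $\nu$ on $[1-2\eta,1]$. Here $w_{st}=1$ within a slot and $w_{st}=-1/(N-1)$ otherwise. Let $\mathbf 1_{st}$ indicate a common slot. Then
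$$w_{st}=\frac{N-S}{N-1}\mathbf 1_{st}+\frac{S\mathbf 1_{st}-1}{N-1}.$$
The second kernel is positive semidefinite, and so is $\xi^{|t-s|}$. Therefore $\sum_{s,t}w_{st}\xi^{|t-s|}\ge SK\theta(1-2h)$. Removing the diagonal and dividing by $2\xi$ gives
$$E_2\ge\tfrac12SK\nu\,(\theta-1-2h\theta-4\eta).$$

*Degree three.* By (b), each summand is a weight times $\frac1N\sum_i\langle v,D_i\Gamma^aD_i\Gamma^{a'}D_iv\rangle$, with $a+a'\le SK$. For one, two or three distinct slots, the weight is $1$, $-\frac1{N-1}$ or $\frac2{(N-1)(N-2)}$, respectively.

With $p=\frac{S-1}{N-1}$ and $p'=p\frac{S-2}{N-2}$, the weights sum to
$$S\Big[\frac{K(K-1)(K-2)}6-p\,\frac{K^2(K-1)}2+p'\,\frac{K^3}3\Big],$$
and their absolute values sum to at most $SK^3$. The displayed sum equals $SK/3$ when $p=p'=1$. Since $1-p=\theta/K$ and $0\le1-p'\le3\theta/K$, it is $O(SK(1+K\theta))$.

Replacing $\Gamma$ by $I$ changes each client average by at most $4\tau\nu$. It leaves a common value of modulus at most $2\nu$. Hence
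$$\epsilon|E_3|\le CSK\nu\,(\eta+h\theta+Kh\tau).$$

*Degree $k\ge4$.* A summand with $m$ distinct slots has modulus at most
$$2^{k-2}\nu\,(2k/N)^{\max\{0,\,m-k+2\}} .$$
If $m\le k-2$ or $2k\ge N$, this follows from (a). Otherwise, apply (b) once when $m=k-1$ and twice when $m=k$, and then apply (a). A slot occurring once is available each time because $k\ge4$.

At most $\binom{k-1}{m-1}S^mK^k$ summands have $m$ distinct slots. Since $S\le N$, we get $|E_k|\le C^k\nu K^kS^{k-2}$. For small $\tau$,
$$\sum_{k\ge4}\epsilon^{k-2}|E_k|\le C\nu K^2\tau^2=CSK\nu\cdot Kh\tau .$$
The three estimates together prove (2).

**Lower bound in (i), the term $\eta$.** Take $d=1$ and $H_i=-\eta/64+\frac12\cos\varphi_i$, so that $\frac1N\sum_iH_i^2\ge\frac18$. The inequality $\ln(1+x)\le x-x^2/4$ for $|x|<1$ gives $\ln P\le\tau\eta/64-\tau\eta/32<0$. Also $P\ge1-\tau$. So the origin is a trap of depth $\eta/64$ whenever $\eta_g\tau\le1$.

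**Lower bound in (i), the term $Nh^3$.** Put $a=h/4$, and first consider $P_0=e^{aR_{\pi_N}}\cdots e^{aR_{\pi_1}}$. Let $W_j=\sum_{l\le j}R_{\pi_l}$. Since $W_0=W_N=0$, we can write $P_0=F_N\cdots F_1$ with
$$F_j=e^{-aW_j}e^{aR_{\pi_j}}e^{aW_{j-1}}=I+\frac{a^2}2[R_{\pi_j},W_{j-1}]+O\big(a^3(1+\|W_{j-1}\|)^2\big).$$
The remainder has this form because every term of $e^Xe^{X'}-e^{X+X'}$ contains $X$. Multiplying the factors, and using $aN\le1$ and Cauchy–Schwarz, gives
$$P_0-I=a^2\mathcal A\,\Omega+\mathcal E,\qquad\mathcal A=\sum_{l<j}\sin(\varphi_{\pi_j}-\varphi_{\pi_l}),\qquad\|\mathcal E\|\le Ca^3\sum_{j<N}(1+\|W_j\|)^2 .$$

We compute $\mathbb E\mathcal A^2$. The signs recording the relative order of two clients are uncorrelated for disjoint pairs. They have correlation $\frac13$ for pairs $(i,l)$ and $(i,m)$ with $l\ne m$. The array $s_{il}=\sin(\varphi_i-\varphi_l)$ has zero row sums, so
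$$\mathbb E\mathcal A^2=\Big(\frac12-\frac13\Big)\sum_{i,l}s_{il}^2=\frac{N^2}{12}.$$
Put $b=a^4N^2/12$.

The mean of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Applied to the entries of $W_j$, this gives $\mathbb E\|W_j\|^4\le CN^2$. Hence $\mathbb E\|\mathcal E\|^2\le Ca^6N^4\le C\tau^2b$.

The matrix $\mathbb EP_0$ is symmetric. Relabeling $i\mapsto i+1$ shows that it commutes with the rotation by $\pi/N$, so it is a multiple of $I$. Moreover $\det P_0=1$, which gives $\operatorname{tr}(P_0-I)=-\det(P_0-I)$. Taking expectations,
$$\mathbb EP_0-I=-\tfrac b2I+O(\tau b).$$

Now take $\lambda=\frac14$, with $q,Q,\beta$ as in Lemma 4, and define
$$A_i=\exp\Big(aR_i+\frac bN\operatorname{diag}\big(\tfrac14,-\beta\big)\Big),\qquad H_i=\frac{I-A_i^{1/K}}\eta .$$
For $\tau$ small in terms of $\eta_g$, we have $\|\ln A_i\|\le h/2$ and so $\|H_i\|\le1$. Telescoping the difference of the two products gives $P=P_0+b\operatorname{diag}(\frac14,-\beta)+O(\tau b)$, where the constants now depend on $\eta_g$ only. Thus $Y=P-I$ satisfies
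$$\mathbb EY=-b\operatorname{diag}\big(\tfrac14,\beta+\tfrac12\big)+O(\tau b),\qquad\mathbb E[Y^\top QY]=b\operatorname{diag}(q,1)+O(\tau b).$$
By Lemma 4, the origin attracts in mean square when $\tau\le\tau_0$. Finally, $H_i\preceq-(\ln A_i)/h$ gives $\gamma\ge b/(4Nh)\ge cNh^3$, with $c$ absolute. The deeper of the two examples proves the lower bound in (i).

**Part (iii).** Fix $N,S,K,\eta_g$ with $\theta<1$, and let the constants depend on them. Take $\lambda=(1-\theta)/4$, with $q,Q,\beta$ as in Lemma 4. Put
$$\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad y_i=\tfrac12\cos\varphi_i,\qquad H_i=y_i\Sigma+\frac\eta8\operatorname{diag}(-\lambda,\beta),\qquad b=\frac{SK\eta^2}8 .$$
With $\Xi=K\sum_{j\le S}y_{\pi_j}$, expansion gives
$$Y=P-I=-\eta\,\Xi\,\Sigma-b\operatorname{diag}(-\lambda,\beta)+\frac{\eta^2}2\Big(\Xi^2-K\sum_{j\le S}y_{\pi_j}^2\Big)I+O(\eta^3).$$
Sampling without replacement gives $\mathbb E\,\Xi=0$ and $\eta^2\mathbb E\,\Xi^2=\theta b$. Therefore
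$$\mathbb EY=-b\operatorname{diag}(\lambda,\beta+2\lambda)+O(\eta^3),\qquad\mathbb E[Y^\top QY]=\theta b\operatorname{diag}(q,1)+O(\eta^3).$$
For small $\eta$, Lemma 4 shows that the origin is a trap, of depth $\eta\lambda/8$. $\square$
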